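# The Price of Discarding Gradient Magnitudes: Tight Exponential Bounds for Clipped and Normalized Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Faw, Rout, Caramanis and Shakkottai (COLT'23) showed that AdaGrad-Norm tolerates gradient noise of variance $\sigma_0^2+\sigma_1^2\|\nabla F\|^2$, whereas Clipped, Normalized and Sign SGD can fail once $\sigma_1>1$. They trace the failure to the loss of the stochastic gradient's magnitude. We determine how far this negative result extends.

Consider any randomized algorithm that sees each stochastic gradient only after it has been clipped at level $\gamma$. For $\sigma_1\ge 3/2$, we prove that it needs $\exp(\Omega(Q))$ queries merely to visit an $\varepsilon$-stationary point of an $L_0$-smooth function with initial gap $\Delta$, where
$$Q=\frac{\sigma_1^4L_0\Delta}{(\gamma+\sigma_1\varepsilon)^2}.$$
The exponent is tight for every $\gamma$, up to a constant factor and an additive logarithm. In particular, normalized gradients require $\exp(\Theta(\sigma_1^2L_0\Delta/\varepsilon^2))$ queries, while $O(\sigma_1^2L_0\Delta/\varepsilon^2)$ unnormalized ones suffice. The lower bound survives $o(Q)$ bits of arbitrary side information, and it extends to $(L_0,L_1)$-smoothness and to bounded variance. The proof constructs exponentially many smooth functions with disjoint stationary sets whose gradients, at every point, are positive combinations of a few common directions.

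## 1 Introduction

Clipping is the usual way to keep stochastic gradient descent stable when a single stochastic gradient can be very large. With threshold $\gamma>0$, the update is
$$w_{t+1}=w_t-\eta_t\,\mathrm{clip}_\gamma(g_t),\qquad \mathrm{clip}_\gamma(g)=\min\{1,\gamma/\|g\|\}\,g. \tag{Clip}$$
Normalized SGD and Sign SGD go further and keep nothing of $\|g_t\|$. These methods are natural choices for the $(L_0,L_1)$-smooth functions of Zhang et al. [ZHSJ20], whose curvature may grow with the gradient.

Faw et al. [FRCS23] studied this class when the noise may also grow with the gradient:
$$\mathbb E[g]=\nabla F(w),\qquad \mathbb E\|g-\nabla F(w)\|^2\le\sigma_0^2+\sigma_1^2\|\nabla F(w)\|^2. \tag{Affine-var}$$
They proved that AdaGrad-Norm finds stationary points at a polynomial rate when $\sigma_1<1$, and for every $\sigma_1$ on a subclass that contains the $L_0$-smooth functions. They also showed that, when $\sigma_1>1$, the three methods above can fail on a one-dimensional quadratic. For clipping, their example covers thresholds up to order $\sigma_1\sqrt{L_0\Delta}$.

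Their explanation is that these methods discard magnitudes. The example does not show that magnitudes are needed, however. Its oracle returns a nonzero scalar multiple of $\nabla F(w)$, and every such oracle is easy to handle from directions alone. While $\|\nabla F\|>\varepsilon$, a step of length $\varepsilon/(2L_0)$ turns the gradient by less than a right angle. Its orientation can therefore be carried from each iterate to the next. Of two runs, one for each initial orientation, one is exact normalized gradient descent.

This leaves open whether the fault lies with the update rules or with the information they receive. An algorithm could average many clipped gradients, add momentum, restart, model the clipping bias, or tune itself to the instance. We ask whether any such procedure can recover a polynomial rate under (Affine-var).

### 1.1 Contributions

We show that none can, and we identify the exponent.

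(a) **A lower bound for all algorithms.** For $\sigma_1>\sqrt2$, every algorithm with $\gamma$-clipped feedback needs $\exp(\Omega(Q))$ queries (Theorem 3). The implied constant is absolute for $\sigma_1\ge3/2$. As in [FRCS23], the algorithm only has to visit a stationary point, without recognizing it.

(b) **A matching upper bound.** The exponent is attained for every $\gamma$ (Theorem 4). Hence the critical clipping level has order $\sigma_1^2\sqrt{L_0\Delta}$, a factor $\sigma_1$ beyond the range in [FRCS23]. Moreover, $O(Q)$ bits about the discarded magnitudes restore polynomial query complexity.

(c) **Generalized smoothness and bounded variance.** For normalized feedback, the exponent is $\Theta(\sigma_1^2(L_0\Delta/\varepsilon^2+L_1\Delta/\varepsilon))$ unless $L_0$ is exponentially small. Under bounded variance, the complexity is $\exp(\Theta(\varepsilon^{-4}))$ as $\varepsilon\to0$ (Theorem 5).

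## 2 Related Works

**Affine variance and $(L_0,L_1)$-smoothness.** Our starting point is Section 6 of [FRCS23]. Concurrently with that paper, Wang et al. [WZMC23] proved convergence of AdaGrad-Norm on the whole $(L_0,L_1)$-smooth class for every $\sigma_1$. Nekrasova et al. [NSC+26, Proposition H.6] extend the clipping counterexample of [FRCS23] to bounded deterministic step-size sequences. Crawshaw and Liu [CL25] prove a polynomial lower bound for SGD whose step size is a function of the current stochastic gradient. All of these negative results prescribe the form of the update.

**The bias of clipping and normalization.** Counterexamples are known for Normalized SGD [HLS15], Sign SGD [KRSJ19], Clipped SGD [CWH20] and quantile clipping [SR24]. Under bounded variance, Koloskova et al. [KHS23] show that the error floor of Clipped SGD has order $\min\{\sigma_0,\sigma_0^2/\gamma\}$. These results concern the drift or fixed points of a given iteration. We know of no earlier superpolynomial lower bound on visiting a stationary point that covers all algorithms with such feedback.

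**Oracle complexity.** With full stochastic gradients and bounded variance, the optimal complexity is known for smooth functions [CDHS20, ACD+23] and for $(L_0,L_1)$-smooth functions [LL26]. Those lower bounds reveal a hidden chain slowly. Our oracle reveals nothing until the algorithm is near the solution. Lower bounds for compressed gradients [MT20] limit the bits per gradient but let the designer choose the encoding. Here the encoding is fixed and has infinite precision.

**Techniques.** Hiding a descending valley is a classical device [Vav93]. We label the levels of a tree by entire prefixes, as in tree codes [Sch96], and smooth distance functions in the manner of Lasry and Lions [LL86]. The upper bound uses randomized rounding, as in QSGD [AGL+17].

## 3 Problem Setting

Fix $\Delta,L_0,\varepsilon>0$ and $L_1,\sigma_0,\sigma_1\ge0$. An *instance* is a differentiable function $F:\mathbb R^d\to\mathbb R$, in any dimension, together with an oracle. We assume the following.

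**Assumption 1 (Bounded gap).** $F(0)-\inf F\le\Delta$.

**Assumption 2 ($(L_0,L_1)$-smoothness).** Whenever $\|w-w'\|\le1/L_1$,
$$\|\nabla F(w)-\nabla F(w')\|\le(L_0+L_1\|\nabla F(w')\|)\|w-w'\|.$$

**Assumption 3 (Affine variance).** Queried at $w$, the oracle uses fresh randomness to draw a vector $g$ satisfying (Affine-var).

**Definition 1 (Clipped feedback).** For $\gamma\ge0$, the *$\gamma$-feedback* of $g$ is the pair $(g/\|g\|,\ \min\{\|g\|,\gamma\})$, where $0/0=0$.

For $\gamma>0$ this is equivalent to $\mathrm{clip}_\gamma(g)$. For $\gamma=0$ it is the normalized gradient, which determines the signs of all coordinates. Raising $\gamma$ can only add information.

**Definition 2 (Algorithms).** A *$(\gamma,T,B)$-algorithm* is a randomized procedure that knows $d$ and the parameters above. It makes at most $T$ adaptive queries at arbitrary points and observes only their $\gamma$-feedback. At times of its choosing, it may also read up to $B$ bits in total from a *helper*. The helper knows the instance, the unclipped gradients and the algorithm's random choices.

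The algorithm *succeeds* if it queries a point $w$ with $\|\nabla F(w)\|\le\varepsilon$. It *solves the problem* if it succeeds with probability at least $1/2$ on every instance.

Ordinary algorithms have $B=0$. We write $T^*(\gamma)$ for the least $T$ with which one of them solves the problem. Throughout, $c$ and $C$ denote positive absolute constants, and
$$N=\frac{L_0\Delta}{\varepsilon^2}+\frac{L_1\Delta}{\varepsilon},\qquad \rho=1+\sigma_1^2+\frac{\sigma_0^2}{\varepsilon^2},\qquad Q=\frac{\sigma_1^4L_0\Delta}{(\gamma+\sigma_1\varepsilon)^2}.$$

## 4 The complexity of optimization from clipped gradients

**Theorem 3 (Lower bound).** Let $\sigma_1>\sqrt2$, $\omega=1-2/\sigma_1^2$ and $L_0\Delta\ge C\varepsilon^2$. For every $\gamma\ge0$, every $(\gamma,T,B)$-algorithm that solves the problem satisfies
$$B+\log_2T\ \ge\ c\,\omega^3Q-1.$$
The hard instances are $L_0$-smooth, satisfy (Affine-var) with $\sigma_0=0$, and have dimension $O(\sigma_1^2L_0^2\Delta^2/\varepsilon^4)$.

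**Theorem 4 (Upper bound).** For arbitrary parameters and $\gamma\ge 0$, set $\bar\varepsilon=\max\{\varepsilon,\gamma/\sqrt\rho\}$, $\bar L=L_0+L_1\bar\varepsilon$, and
$$T_0=1+\Big\lfloor \frac{2640\,\rho\bar L\Delta}{\varepsilon^2}\Big\rfloor,\qquad B_0=\Big\lfloor \frac{5280\,\rho\bar L\Delta}{\bar\varepsilon^2}\Big\rfloor.$$
The problem is solved by a $(\gamma,T_0,B_0)$-algorithm, and also by a $(\gamma,2^{B_0+1}T_0,0)$-algorithm.

Suppose that $\sigma_0=0$, $\sigma_1\ge3/2$, $L_1\bar\varepsilon\le L_0$ and $L_0\Delta\ge C\varepsilon^2$. Then $B_0\le CQ$, and the two theorems give
$$cQ-1\ \le\ \log_2T^*(\gamma)\ \le\ CQ+\log_2\frac{C\sigma_1^2L_0\Delta}{\varepsilon^2}.\tag{1}$$

The same construction also captures the roles of $L_1$ and $\sigma_0$.

**Theorem 5 (Extensions).** Consider a $(\gamma,T,B)$-algorithm that solves the problem.

(a) If $\gamma=0$, $\sigma_1>\sqrt2$, $N\ge C$ and $L_0\ge L_1\varepsilon\,e^{-cN}$, then
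$$B+\log_2T\ge c\,\sigma_1^2N-1.$$

(b) If $\gamma\le\sigma_0$ and $\min\{L_0\Delta,\sigma_0^2\}\ge C\varepsilon^2$, then, even for $\sigma_1=L_1=0$,
$$B+\log_2T\ge c\,\frac{\sigma_0^2\min\{L_0\Delta,\sigma_0^2\}}{\varepsilon^4}-1.$$

Theorem 4 matches the exponent in (a) when $\sigma_0=0$. It matches the exponent in (b) when $\sigma_1=L_1=0$ and $\sigma_0^2\ge L_0\Delta$, and always in its dependence on $\varepsilon$.

The next observation, a standard descent argument, shows that some lower bound on the noise is necessary.

**Proposition 6 (Small noise).** If $\rho<2$, then Normalized SGD solves the problem with $1+4N/(2/\rho-1)^2$ queries. This applies in particular when $\sigma_0=0$ and $\sigma_1<1$.

We record three consequences.

**Normalization exponentiates the complexity.** With magnitudes, $O(\rho N)$ queries suffice. For $\sigma_1=0$ this order is optimal [ACD+23, LL26]. Without magnitudes, in the matching regimes above, $\rho N$ is the order of the *logarithm* of the complexity.

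**The critical clipping level.** In the setting of (1), take $L_1=0$ and let $\gamma_*=\sigma_1^2\sqrt{L_0\Delta}$. For $\gamma\ge\sigma_1\varepsilon$, the quantity $Q$ has order $(\gamma_*/\gamma)^2$. For $\gamma\ge C\gamma_*$ we have $B_0=0$, and $O(\sigma_1^2N)$ clipped queries suffice.

**Tuning does not help.** Choosing the best of $K$ configurations for each instance costs $\lceil\log_2K\rceil$ helper bits. Thus no family of $\exp(o(Q))$ methods with $\gamma$-feedback contains a method with $\exp(o(Q))$ complexity for every instance. This includes methods that clip each sample and then apply averaging, momentum or preconditioning, as in private training [ACG+16].

## 5 Key technical ideas

### 5.1 Hiding a gradient in the magnitudes

For $\sigma_1>1$, the one-dimensional oracle $g=(1\pm\sigma_1)F'(w)$, with a fair random sign, gives uninformative directions. This does not prevent an algorithm from visiting a stationary point, because a grid of $O(L_0\Delta/\varepsilon^2)$ points contains one when $F$ is $L_0$-smooth. An exponential lower bound needs high dimension. In high dimension, however, a fixed noise budget can hide only limited uncertainty about the gradient. The following definition describes what we will hide.

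**Definition 7 (Dictionary).** An *$m$-dictionary* for a set $\mathcal V\subset\mathbb R^d$ is a list of unit vectors $u_1,\dots,u_m$ such that each $v\in\mathcal V$ can be written as $v=\sum_jc_ju_j$ with $c_j\ge0$ and $\sum_jc_j^2=\|v\|^2$.

Repetitions are allowed, so a dictionary can always be lengthened. We use three examples:

- Any $m$ vectors have an $m$-dictionary, given by their directions.
- A $q$-dimensional subspace has a $2q$-dictionary, given by an orthonormal basis and its negatives.
- A half-plane $\mathbb Re+\mathbb R_+u$, with $e,u$ orthonormal, has the 3-dictionary $e,-e,u$.

**Lemma 8 (Hiding).** Let $\mathcal V$ have an $m$-dictionary, and let $\gamma,\lambda>0$. There are random vectors $(g_v)_{v\in\mathcal V}$ such that $\mathbb Eg_v=v$, the law of the $\gamma$-feedback of $g_v$ does not depend on $v$, and
$$\big(\mathbb E\|g_v-v\|^2\big)^{1/2}\le\sqrt{m(1+\lambda)-1}\,\|v\|+\gamma/\sqrt\lambda.$$

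Hiding therefore costs relative variance just above $m-1$. The threshold $\sigma_1>\sqrt2$ corresponds to $m=3$.

### 5.2 Many functions with few directions

We need exponentially many functions with disjoint stationary sets, whose gradients have a short dictionary at *every* point. The requirement is global because the algorithm may query anywhere.

**Proposition 9 (The hard family).** There are absolute constants $0<c_0\le1\le C_0$ with the following property. For all integers $k,n\ge1$ and $\ell\ge11n$, there is a family $(f_s)_{s\in S}$ of $2^{kn}$ functions on $\mathbb R^d$, with $d=O(kn\ell)$, such that:

1. $f_s(0)=0$, $f_s\ge-\ell-2$, and $\nabla f_s$ is $C_0$-Lipschitz.
2. The sets $E_s=\{f_s<-5n-1\}$ are pairwise disjoint.
3. $\|\nabla f_s\|\ge c_0$ wherever $f_s\ge5-\ell$, and in particular outside $E_s$.
4. For every $z$, the set $\mathcal V_z=\{\nabla f_s(z):s\in S\}$ has a $(2k+10)$-dictionary. If $k=1$, it has a 3-dictionary.
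5. $\|\nabla f_s\|^2\le C_0\ell$ on $E_s$. For every $z$, either $\mathcal V_z$ is a singleton or it has an $m$-dictionary with $m\max_{v\in\mathcal V_z}\|v\|^2\le C_0(k+\ell)$.

The index $s$ is a leaf of a tree with $n$ successive forks of degree $2^k$. The function $f_s$ decreases along the branch leading to $s$ and increases along every branch that leaves it. On an edge, the gradient points forward or backward. At a fork, it has $O(k)$ degrees of freedom.

The difficulty lies between the branches. The interpolation there must create no stationary points, and its gradient must not identify $s$. We use smoothed squared distances to the subtrees containing $s$. Branches keep moving apart, so the ridges between them keep rising and contain no stationary points (Lemma 13). Away from the tree, every subtree distance that matters equals the distance to the whole tree (Lemma 14). This confines the possible gradients there to a half-plane.

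### 5.3 Guessing the magnitudes

For the upper bound, the helper rounds each missing magnitude to a random integer multiple of a fixed unit and sends that integer in unary. The expected message length in a round is at most proportional to the expected decrease of $F$. The total length is therefore controlled by $\Delta$. An algorithm without a helper guesses the entire message.

## 6 The limits of the lower bound

Our results concern clipping or normalization applied to each oracle answer. They do not cover methods that first combine raw gradients, such as mini-batching before clipping, momentum before the sign, or error feedback. Nor do they cover the map $g\mapsto g/(\gamma+\|g\|)$ with $\gamma>0$, which is invertible. Unlike the example in [FRCS23], our instances are non-convex and high-dimensional.

For $\sigma_0=0$, normalized feedback has polynomial complexity when $\sigma_1<1$ and exponential complexity when $\sigma_1>\sqrt2$. We do not settle the interval $1\le\sigma_1\le\sqrt2$. Our binary forks use three directions, one for each child and one for the parent, so reaching this interval appears to require a different construction.

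## Overview of Appendix

Appendix A proves Lemma 8 and two general tools. Appendix B proves Proposition 9. Appendix C deduces Theorems 3 and 5. Appendix D proves Theorem 4 and Proposition 6.

## A Auxiliary Lemmas

### A.1 Proof of Lemma 8

Write $v=\sum_jc_ju_j$ as in Definition 7, and let $\bar u=\frac1m\sum_ju_j$. Define
$$g_v=\begin{cases}\big(\gamma+m(1+\lambda)c_j\big)u_j&\text{with probability }\frac1{m(1+\lambda)},\text{ for each }j,\\[2pt]-\gamma\bar u/\lambda&\text{with probability }\frac\lambda{1+\lambda}.\end{cases}$$
Outcome $j$ has feedback $(u_j,\gamma)$, and the last outcome does not depend on $v$. So the feedback law does not depend on $v$.

Split $g_v$ into the terms containing the $c_j$ and the terms containing $\gamma$. The first part has mean $v$ and second moment $m(1+\lambda)\|v\|^2$. The second has mean zero and second moment at most
$$\frac{\gamma^2}{1+\lambda}+\frac{\gamma^2}{\lambda(1+\lambda)}=\frac{\gamma^2}{\lambda}.$$
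Minkowski's inequality gives the claim. ∎

### A.2 Counting indistinguishable instances

**Lemma 10.** Let $(F_s)_{s\in S}$ be finitely many instances on $\mathbb R^d$. Let $E_s$ be disjoint measurable sets with $\|\nabla F_s\|>\varepsilon$ outside $E_s$. Suppose there are laws $\mu_w$ such that the $\gamma$-feedback of instance $s$ at $w$ has law $\mu_w$ whenever $w\notin E_s$. Then every $(\gamma,T,B)$-algorithm that solves the problem satisfies $B+\log_2T\ge\log_2|S|-1$.

*Proof.* For $b\in\{0,1\}^B$, let $A_b$ be the algorithm that reads its bits from $b$. Drive all runs with the same random numbers. The run with the helper then coincides with one of the runs $A_b$. Hence, on instance $s$,
$$\tfrac12\le\sum_b\Pr\nolimits_s[A_b\text{ succeeds}]\le\sum_b\Pr\nolimits_s[A_b\text{ queries a point of }E_s].\tag{2}$$

Up to and including the choice of its first query in $E_s$, the algorithm $A_b$ behaves as if all feedback were drawn from the laws $\mu_w$. That experiment does not depend on $s$, and its $T$ queries meet at most $T$ of the sets $E_s$. Summing (2) over $s$ gives $|S|/2\le2^BT$. ∎

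### A.3 A smoothed squared distance

Let $X$ be a nonempty closed subset of a Euclidean space with norm $|\cdot|$. Define
$$P_X(z)=\inf_Z\big\{\mathbb E|z-Z|^2+|z-\mathbb EZ|^2\big\},$$
where $Z$ ranges over finitely supported random points of $X$.

**Lemma 11.** The infimum is attained. For any minimizer $Z$, the following hold.

1. $\mathrm{dist}(z,X)^2\le P_X(z)=\mathbb E|Z-\mathbb EZ|^2+2|z-\mathbb EZ|^2\le2\,\mathrm{dist}(z,X)^2$.
2. $P_X$ has gradient $4(z-\mathbb EZ)$ with respect to $|\cdot|$. This gradient is 12-Lipschitz and has norm at most $\sqrt{8P_X(z)}$.
3. Every atom of $Z$ is a nearest point of $X$ to $z'=2z-\mathbb EZ$, and lies within $3\,\mathrm{dist}(z,X)$ of $z$.
4. Let $X'\supseteq X$ be closed. Then $P_{X'}\le P_X$. If all points of $X'$ within $3\,\mathrm{dist}(z,X)$ of $z$ belong to $X$, then $P_{X'}$ and $P_X$ have the same value and gradient at $z$.

*Proof.* Let $G(\bar z)=\inf\{\mathbb E|Z|^2:\mathbb EZ=\bar z\}$. This is the convex hull of the function equal to $|\cdot|^2$ on $X$ and $+\infty$ elsewhere. The convex hull of a proper, lower semicontinuous function with superlinear growth is lower semicontinuous, and its defining infimum is attained wherever it is finite [RW98, Corollary 3.47].

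Expanding the squares gives
$$P_X(z)=\min_{\bar z}\{G(\bar z)+|\bar z-2z|^2\}-2|z|^2.$$
The minimum is a Moreau envelope evaluated at $2z$. Its minimizer is unique and 2-Lipschitz in $z$, and its gradient in $z$ is $4(2z-\bar z)$. This proves attainment, the gradient formula and the Lipschitz bound.

In item 1, the lower bound is immediate, the identity is the bias–variance decomposition, and the upper bound follows by taking $Z$ to be a nearest point. The identity also gives the norm bound in item 2.

For item 3, mix the law of $Z$ with a small mass at $y\in X$. The derivative of the objective in this direction is $|y-z'|^2-\mathbb E|Z-z'|^2$. It is nonnegative for every $y$, so all atoms are nearest points to $z'$. Item 1 gives $|z'-z|\le\mathrm{dist}(z,X)$. Therefore
$$|Z-z|\le\mathrm{dist}(z,X)+2|z'-z|\le3\,\mathrm{dist}(z,X).$$

Monotonicity in item 4 is clear. Under the additional hypothesis, item 3 shows that a minimizer for $X'$ is supported in $X$. It is then a minimizer for $X$ as well, and item 2 identifies the gradients. ∎

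## B Constructing the hard family

In this appendix, $t$ denotes a coordinate. The construction has two parameters, $\delta\in(0,1)$ and $H\ge2$. We first choose $\delta$ small and then $H$ large, both independently of $k,n,\ell$. The constants $c,C$ do not depend on $\delta$ or $H$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $\delta$ and $H$, but on nothing else.

### B.1 The tree

Let $M=\ell+6$. Let $S$ consist of the sequences $s=(s_1,\dots,s_M)$ with $s_i\in\{1,\dots,2^k\}$ for $i\in\{5,10,\dots,5n\}$ and $s_i=1$ otherwise. Then $|S|=2^{kn}$. We call the indices $i$ *levels*.

A point is written $z=(t,x)$, where $t\in\mathbb R$ and $x$ consists of $M$ blocks, each in $\mathbb R^{kn}\times\mathbb R^k$. Let $e$ be the unit vector of the $t$-axis. Distances between such points are measured in the norm
$$|z|^2=H^2t^2+\|x\|^2.$$
Gradients will always be ordinary vectors of partial derivatives.

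By a volume argument, the unit ball of $\mathbb R^q$ contains $2^q$ points at mutual distances at least $1/2$. Use such points to label the prefixes $s_{<i}$ by $\alpha_i(s_{<i})\in\mathbb R^{kn}$, and the symbols $s_i$ by $\beta(s_i)\in\mathbb R^k$. Let $v_{s,i}$ equal $(\alpha_i(s_{<i}),\beta(s_i))$ in block $i$ and zero elsewhere. Then $\|v_{s,i}\|\le2$, and $\|v_{s,i}-v_{s',i}\|\ge1/2$ whenever $s_{\le i}\ne s'_{\le i}$.

Define the ramp
$$a(u)=\begin{cases}0&u\le0,\\u^2/2&0\le u\le1,\\1-(2-u)^2/2&1\le u\le2,\\1&u\ge2.\end{cases}$$
It satisfies $\sum_{i\in\mathbb Z}a'(t-i)=1$. Set
$$y_s(t)=\sum_{i=1}^Ma(t-i)v_{s,i},\qquad D_{s,s'}(t)=\|y_s(t)-y_{s'}(t)\|^2.$$
*Curve $s$* is the graph $\{(\tau,y_s(\tau)):\tau\in\mathbb R\}$.

Each block of $y_s$ has norm at most 2, and the block norms of $\dot y_s$ sum to at most 2. In particular, $\|y_s(t)-x\|\le2|z-(\tau,y_s(\tau))|$ for every $\tau$. Consequently,
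$$\text{if curves }s,s'\text{ pass within distance }\varrho\text{ of }(t,x),\text{ then }D_{s,s'}(t)\le16\varrho^2.\tag{3}$$

**Lemma 12 (Separation).** Write $D=D_{s,s'}$.

1. If $s_{\le j}=s'_{\le j}$, then $y_s=y_{s'}$ on $(-\infty,j+1]$.
2. If $s_{\le j}\ne s'_{\le j}$ and $A=\min\{t,M\}-j\ge1/2$, then $D(t)\ge A/256$.
3. $\dot D\ge0$ everywhere, and $\dot D(t)\ge\frac1{32}\min\{D(t),1\}^{3/4}$ for $t\le M$.

*Proof.* We have $D(t)=\sum_ia(t-i)^2\|v_{s,i}-v_{s',i}\|^2$. This gives item 1 and $\dot D\ge0$.

For item 2, level $j$ contributes at least $a(1/2)^2/4=1/256$, which suffices if $A<1$. If $A\ge1$, the $\lfloor A\rfloor$ levels starting at $j$ contribute at least $1/16$ each.

For item 3, assume $s\ne s'$ and let $j$ be the first level at which they differ. There is nothing to prove for $t\le j$. For $u=t-j\in[0,1]$, we have $D=b^2u^4/4$ with $b\ge1/2$, so $\dot D=b^2u^3\ge D^{3/4}$. For $j+1\le t\le M$, some level $i\in[j,M]$ has $t-i\in[1/2,3/2)$. It contributes at least $2\cdot\frac18\cdot\frac12\cdot\frac14=\frac1{32}$ to $\dot D$. ∎

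### B.2 Ridges rise

For nonempty $V\subseteq S$, let $P_V$ be the function of Lemma 11 for the union of the curves in $V$.

**Lemma 13 (Ridge inequality).** Fix $z=(t,x)$. Write $p=P_V(z)$, $(\pi_t,\pi_x)=\nabla P_V(z)$ and $\zeta=\|\pi_x\|+1/H$. Then:

1. $|\pi_t|\le C(1+\|\pi_x\|)$.
2. $\pi_t\ge c\min\{p,1\}^{3/4}\,\mathbf 1\{t\le M\}-C\zeta$.
3. If $V$ is a singleton, then $\min\{\sqrt p,1\}\le C\zeta$.

*Proof.* Write a minimizer as $Z=(\tau,Y)$, where $Y=y_\xi(\tau)$ for a random $\xi\in V$. Put $\dot Y=\dot y_\xi(\tau)$. By Lemma 11,
$$\pi_t=4H^2(t-\mathbb E\tau),\qquad\pi_x=4(x-\mathbb EY).$$
Each atom is a nearest point to $z'=(t',x')=2z-\mathbb EZ$. Differentiating along its curve and using $x'=\mathbb EY+\pi_x/2$ gives
$$H^2(t'-\tau)=\langle Y-\mathbb EY,\dot Y\rangle-\tfrac12\langle\pi_x,\dot Y\rangle.\tag{4}$$
The bounds on the block norms give $|\langle Y-\mathbb EY,\dot Y\rangle|\le8$. Since $\mathbb E(t'-\tau)=2(t-\mathbb E\tau)$, taking expectations yields
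$$\pi_t=2\,\mathbb E\langle Y-\mathbb EY,\dot Y\rangle-\langle\pi_x,\mathbb E\dot Y\rangle.\tag{5}$$
This proves item 1. If $\|\pi_x\|>1$, items 2 and 3 follow by enlarging $C$. Assume from now on that $\|\pi_x\|\le1$.

*Moving all atoms to time $t$.* By (4) and $t'-t=\frac12\mathbb E(t'-\tau)$, every atom has $|\tau-t|\le C/H^2$. Let $Y^\circ=y_\xi(t)$ and $\dot Y^\circ=\dot y_\xi(t)$. Both $\|Y-Y^\circ\|$ and the sum of the block norms of $\dot Y-\dot Y^\circ$ are at most $C|\tau-t|$. With $\xi'$ an independent copy of $\xi$, (5) therefore gives
$$\pi_t\ge2\,\mathbb E\langle Y^\circ-\mathbb EY^\circ,\dot Y^\circ\rangle-C\zeta=\tfrac12\mathbb E\dot D_{\xi,\xi'}(t)-C\zeta.\tag{6}$$

*The atoms are nearly equidistant from their mean.* All atoms have the same distance $\varrho$ from $z'$, and $|z'-\mathbb EZ|=2|z-\mathbb EZ|\le C\zeta$. Thus $|Z-\mathbb EZ|$ is within $C\zeta$ of $\varrho$. By Lemma 11(1), so is $\sqrt p$. Also, $|Z-\mathbb EZ|$ is within $C/H$ of $\|Y^\circ-\mathbb EY^\circ\|$. Hence, for an absolute constant $C_1$ and every atom,
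$$\big|\,\|Y^\circ-\mathbb EY^\circ\|-\sqrt p\,\big|\le C_1\zeta.\tag{7}$$
If $V$ is a singleton, then $Y^\circ$ is deterministic, and item 3 follows.

*Proof of item 2.* If $t>M$ or $\sqrt p\le10C_1\zeta$, the claim follows from (6), $\dot D\ge0$ and $\min\{p,1\}^{3/4}\le\sqrt p$. Otherwise, (7) gives
$$D_{\xi,\xi'}(t)\le5p,\qquad\mathbb ED_{\xi,\xi'}(t)=2\,\mathbb E\|Y^\circ-\mathbb EY^\circ\|^2\ge p.$$
The function $\psi(u)=\min\{u,1\}^{3/4}$ is concave and vanishes at zero. Hence $\psi(u)\ge u\,\psi(5p)/(5p)$ on $[0,5p]$, and $\mathbb E\psi(D_{\xi,\xi'}(t))\ge\psi(p)/5$. Lemma 12(3) and (6) finish the proof. ∎

### B.3 The functions

Fix three smooth nondecreasing functions.

- $h$ equals 0 on $(-\infty,1]$ and 1 on $[2,\infty)$, with $h'>0$ on $(1,2)$.
- $R$ equals 1 on $(-\infty,2]$, satisfies $R(u+1)\ge2R(u)$ for $2\le u\le5$, and is affine with positive slope on $[7,\infty)$.
- $\theta(t)=t$ for $t\le\ell+5$, and $\theta$ is constant for $t\ge M$, with $\theta'\le1$ and $|\theta''|\le C$.

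For each integer $i\le\ell$, including negative $i$, define
$$V_{s,i}=\{s'\in S:s'_{\le i+3}=s_{\le i+3}\},\qquad P_{s,i}=P_{V_{s,i}},\qquad r_i(t)=\delta R(\theta(t)-i).$$
A prefix of nonpositive length is empty. Note that
$$r_i\ge\delta,\qquad0\le r_i'\le C\delta\,\mathbf 1\{t\le M\},\qquad|r_i''|\le C\delta.\tag{8}$$
Let $h_{s,i}(z)=h(P_{s,i}(z)/r_i(t))$ for $i\le\ell$, and $h_{s,i}=1$ for $i>\ell$. The hard functions are
$$\boxed{\,f_s(t,x)=-t+2\sum_{i\in\mathbb Z}a(t-i)\,h_{s,i}(t,x).\,}$$
The sum is locally finite, because $P_{s,i}=P_S$ for $i\le1$ and $r_i\to\infty$ locally uniformly as $i\to-\infty$.

At a point $z=(t,x)$, the *gates* are the integers $i\le\ell$ with $i<t$. Gate $i$ has *age* $t-i$. It is *young* if its age is less than 5, and *old* otherwise. For a given $s$, gate $i$ is:

- *open* if $P_{s,i}\le r_i$, so that $h_{s,i}=0$;
- *shut* if $P_{s,i}\ge2r_i$, so that $h_{s,i}=1$;
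- *active* otherwise.

For gates $i<j$ we have $P_S\le P_{s,i}\le P_{s,j}$ and $r_i\ge r_j$. So if one gate is shut, all later gates are shut. Every gate satisfies
$$0<c\delta(\theta(t)-i)\le r_i\le C\delta\,(1+\min\{t,M\}-i).\tag{9}$$
If there is a young gate, then $t<\ell+5$ and $\theta(t)=t$.

**Lemma 14 (Active gates agree).** Fix $s$ and $z$.

1. If a young gate $j$ is not shut, then every gate $i<j$ of age at least 3 satisfies $r_i\ge2r_j$ and is open.
2. If an old gate $i$ is not shut, then $P_{s,i}$ and $P_S$ have the same value and gradient at $z$.
3. Suppose some gate of age less than 3 is not shut. Then, for every gate $i$ of age less than 3, $P_{s,i}$ and $P_{\{s\}}$ have the same value and gradient at $z$.
4. The functions $P_{s,i}$ of all active gates have a common value $p$ and a common gradient $(\pi_t,\pi_x)$ at $z$. Moreover, $\sum_{i\text{ active}}1/r_i\le C/\delta$.

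*Proof.* (1) If $t-j\ge2$, then $R(t-i)\ge R(t-j+1)\ge2R(t-j)$. Otherwise, $R(t-i)\ge R(3)\ge2=2R(t-j)$. In both cases $P_{s,i}\le P_{s,j}<2r_j\le r_i$.

(2) Some curve in $V_{s,i}$ passes within $\sqrt{2r_i}$ of $z$. Suppose a curve outside $V_{s,i}$ passes within $3\sqrt{2r_i}$ of $z$. The two sequences differ at a level at most $i+3$. Put $A=\min\{t,M\}-i-3\ge2$. Lemma 12(2), (3) and (9) give
$$A/256\le288\,r_i\le C\delta A,$$
which is false for small $\delta$. So Lemma 11(4) applies.

(3) Let $i$ have age less than 3. Every point within distance 1 of $z$ has first coordinate less than $i+4$. By Lemma 12(1), if such a point lies on a curve of $V_{s,i}$, then it lies on curve $s$. Applying this to the gate that is not shut shows that curve $s$ passes within $C\sqrt\delta\le1/3$ of $z$. So Lemma 11(4) applies to $\{s\}\subseteq V_{s,i}$ for every such $i$.

(4) Assume there is an active gate, and let $j$ be the largest one. If $j$ is old, all active gates are old and item 2 applies. If $j$ is young and is not the only active gate, item 1 shows that all active gates have age less than 3. Then item 3 applies.

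Finally, every active gate has $p/2<r_i<p$, and $p>\delta$. By (9), at most $Cp/\delta$ gates satisfy $r_i<p$. This gives the bound on the sum. ∎

Call an integer $i$ a *tip* if $0<t-i<2$. These are exactly the indices with $a'(t-i)>0$. There are at most two tips, and one of them has $t-i\ge1$. Put
$$W=\sum_{i\text{ tip}}a'(t-i)h_{s,i}(z),\qquad\nu_i=\frac{2a(t-i)h'(p/r_i)}{r_i},\qquad\nu=\sum_{i\text{ active}}\nu_i.$$
By Lemma 14(4), we have $0\le\nu\le C/\delta$ and
$$\nabla_xf_s=\nu\pi_x,\qquad\partial_tf_s=2W-1+\sum_{i\text{ active}}\nu_i\Big(\pi_t-\frac{p\,r_i'}{r_i}\Big).\tag{10}$$
If no gate is active, the terms involving $\nu$ and $\nu_i$ are absent.

### B.4 Proof of Proposition 9

For every integer $j$, the sum $\sum_{i\ge j}a(t-i)$ is nonnegative and has derivative 1 on $[j+1,\infty)$. Therefore
$$-t+2\sum_{i\ge j}a(t-i)\ge-t+2(t-j-1)_+\ge-j-1.\tag{11}$$

**Item 1: range and smoothness.** The origin lies on every curve, so $f_s(0)=0$. Taking $j=\ell+1$ in (11) gives $f_s\ge-\ell-2$.

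The gradient of $f_s$ is locally Lipschitz, so it suffices to bound the Hessian almost everywhere. For an active gate, Lemma 11 gives $\|\nabla P_{s,i}\|=O(\sqrt{r_i})$ and $\|\nabla^2P_{s,i}\|=O(1)$. With (8), the ratio $u=P_{s,i}/r_i$ satisfies
$$\|\nabla u\|=O(r_i^{-1/2}),\qquad\|\nabla^2u\|=O(1/r_i).$$
Hence $\|\nabla h_{s,i}\|=O(1)$ and $\|\nabla^2h_{s,i}\|=O(1/r_i)$. Both derivatives vanish at gates that are not active. Terms containing $a'$ or $a''$ arise only from the tips. Lemma 14(4) now gives $\|\nabla^2f_s\|=O(1)$.

**Item 2: disjointness.** Let $z\in E_s$. Since $f_s\ge-t$, we have $t>5n+1$. By (11) with $j=5n$, gate $5n$ is not shut. As $V_{s,5n}=\{s\}$, curve $s$ passes within $\sqrt{2r_{5n}}$ of $z$.

Suppose also that $z\in E_{s'}$ with $s'\ne s$, and put $A=\min\{t,M\}-5n>1$. Lemma 12(2), (3) and (9) give $A/256\le32r_{5n}\le C\delta A$. This is false for small $\delta$.

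**Item 3: no other stationary points.** Suppose $f_s(z)\ge5-\ell$.

*Case A: $h_{s,i}(z)=1$ for every tip.* Then $W=1$. For each active gate we have $p>\delta$ and, by (8),
$$p\,r_i'/r_i\le C\delta\,\mathbf 1\{t\le M\}.$$
For small $\delta$ we have $c\delta^{3/4}\ge C\delta$. Lemma 13(2) and (10) then give
$$\partial_tf_s\ge1-C\nu\big(\|\pi_x\|+1/H\big)\ge1-C\|\nabla_xf_s\|-\frac{C}{\delta H}.$$
For large $H$ the last term is at most $1/2$, and so $\|\nabla f_s\|\ge c$.

*Case B: some tip $j$ has $h_{s,j}(z)<1$.* Then $j$ is a young gate that is not shut. By Lemma 14(1), all gates of age at least 3 are open. At most three terms of the sum defining $f_s$ are nonzero, so $f_s(z)\le-t+6$. It follows that $t\le\ell+1$, and hence that every tip is a gate.

By Lemma 14(3), all tips and all active gates have $P_{s,i}(z)=p:=P_{\{s\}}(z)$, with the corresponding gradient. Tips have $r_i=\delta$, so $W=h(p/\delta)$.

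If no gate is active, then $W\in\{0,1\}$ and $|\partial_tf_s|=1$. Otherwise $p>\delta$, and Lemma 13(3) gives $\|\pi_x\|\ge c\sqrt\delta$ for large $H$. Thus $\nu=O(\|\nabla_xf_s\|)$. By Lemma 13(1) and (10),
$$|\partial_tf_s|\ge|2W-1|-O(\|\nabla_xf_s\|).$$
If $W\notin[1/4,3/4]$, this gives $\|\nabla f_s\|=\Omega(1)$. If $W\in[1/4,3/4]$, then $h'(p/\delta)\ge c$. One tip has $a(t-i)\ge1/2$, so $\nu\ge c/\delta$ and $\|\nabla_xf_s\|=\Omega(1)$.

**Item 4: dictionaries.** Fix $z$. Let $S_z$ be the set of $s$ for which some young gate is not shut.

*Suppose $S_z$ is empty.* For every $s$, we have $W=1$ and all active gates are old. By Lemma 14(2) and (10),
$$\mathcal V_z\subseteq\mathbb Re+\mathbb R_+\big(0,\nabla_xP_S(z)\big).$$
This set lies in a half-plane, so it has a 3-dictionary.

*Suppose $S_z$ is nonempty.* By Lemma 14(1), $P_S(z)<r_i$ for every old gate $i$. By Lemma 14(2), no old gate is active for any $s$. In particular, $\nabla f_s(z)=e$ for $s\notin S_z$.

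Let $\varrho=3\sqrt{2\delta R(5)}$, and call a curve *nearby* if it passes within $\varrho$ of $z$. For small $\delta$, (3) and Lemma 12(2) show that all nearby curves agree at all levels at most $t-1/2$.

We first count the gradients. Let $s\in S_z$, and let $j$ be a young gate that is not shut for $s$. Then $s$ agrees with a nearby curve through level $j+3>t-2$. So all members of $S_z$ agree at all levels at most $t-2$. On the other hand, $\nabla f_s(z)$ depends only on the levels of $s$ below $t+3$. The open interval $(t-2,t+3)$ contains at most one multiple of 5. Hence $|\mathcal V_z|\le2^k+1$, which gives a 3-dictionary when $k=1$.

We next bound the span. Let $q$ be the integer with $t-q\in[-1/2,1/2)$. By Lemma 11(3), each atom $(\tau,Y)$ of a minimizer for an active gate lies within $\varrho$ of $z$. It therefore lies on a nearby curve, and $|\tau-t|\le1/4$ for small $\delta$. Across all such atoms and all $s$:

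- the blocks at levels at most $q-3$ are the same;
- the blocks at levels $q-2$ and $q-1$ are multiples of two fixed vectors;
- the block at level $q$ lies in a fixed subspace of dimension at most $k+1$, since its prefix label is fixed;
- all later blocks vanish.

Thus all these $Y$ lie in one affine space $y^\circ+U$ with $\dim U\le k+3$. Since $\pi_x=4(x-\mathbb EY)$, (10) places $\mathcal V_z$ in the span of $e$, $(0,x-y^\circ)$ and $\{0\}\times U$. This span has dimension at most $k+5$, which gives a $(2k+10)$-dictionary.

**Item 5: sizes.** By (10) and Lemma 11(2), $\|\nabla f_s\|=O(1+\sqrt p)$, where we take $p=0$ if no gate is active. There are three cases.

- If $S_z$ is nonempty, only young gates can be active. All gradients are then $O(1)$, and there is a $(2k+10)$-dictionary.
- If $S_z$ is empty and $P_S(z)<2r_1(t)$, then $p=O(\ell)$. All gradients are $O(\sqrt\ell)$, and there is a 3-dictionary.
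- If $P_S(z)\ge2r_1(t)$, every gate $i\ge1$ is shut for every $s$. The remaining gates do not depend on $s$, so $\mathcal V_z$ is a singleton. By (11), $f_s(z)\ge-2$, so $z$ lies in no $E_s$.

Both assertions follow. ∎

## C Proofs of the lower bounds

### C.1 Scaling and the oracle

Take $\ell=11n$ in Proposition 9. For $\varepsilon'\ge\varepsilon$, define
$$F_s(w)=\frac{2\varepsilon'}{c_0b}f_s(bw),\qquad b=\frac{c_0L_0}{2C_0\varepsilon'}.\tag{12}$$
This function is $L_0$-smooth, and $\|\nabla F_s\|\ge2\varepsilon'$ outside $E_s/b$. It satisfies Assumption 1 provided that
$$n\le c_1L_0\Delta/\varepsilon'^2,\qquad c_1=c_0^2/(52C_0).$$

On $E_s/b$, the oracle of instance $s$ returns the exact gradient. Elsewhere it uses Lemma 8, applied to the set $\{\nabla F_{s'}(w):s'\in S\}$. The dictionaries can be chosen measurably in $w$, since they come from finitely many continuous vector fields. Once the variance condition is verified, Lemma 10 gives
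$$B+\log_2T\ge kn-1.\tag{13}$$

**Lemma 15 (Variance).** Let $\sigma_1>\sqrt2$ and $\kappa=\omega^{3/2}/50$. Suppose that
$$1\le k\le\max\{1,\sigma_1^2/14\},\qquad0<\gamma\sqrt k\le\kappa\sigma_1^2\varepsilon'.$$
Then the oracle can be chosen to satisfy (Affine-var) with $\sigma_0=0$.

*Proof.* Use dictionaries of length $m=3$ if $k=1$, and $m=7k\ge2k+10$ otherwise. In both cases $m\le7k$ and
$$A:=\sigma_1^2-(m-1)\ge\omega\sigma_1^2/2.$$
Take $\lambda=A/(2m)$. Then
$$\sqrt{m(1+\lambda)-1}=\sqrt{\sigma_1^2-A/2}\le\sigma_1-\frac A{4\sigma_1},\qquad\frac\gamma{\sqrt\lambda}\le\kappa\sigma_1^2\varepsilon'\sqrt{\frac{14}A}\le\frac{A\varepsilon'}{4\sigma_1}.$$
The last step uses $4\sqrt{14}/50\le2^{-3/2}$. So the bound in Lemma 8 is at most $\sigma_1\|v\|$ whenever $\|v\|\ge\varepsilon'$. ∎

### C.2 Proof of Theorem 3

We may assume $\gamma\ge\sigma_1\varepsilon$. Raising a smaller threshold to this value only adds information, and it changes $Q$ by a factor of at most 4. Choose
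$$\varepsilon'=\max\Big\{\varepsilon,\frac\gamma{\kappa\sigma_1^2}\Big\},\qquad k=\Big\lfloor\Big(\frac{\kappa\sigma_1^2\varepsilon'}\gamma\Big)^2\Big\rfloor\ge1,\qquad n=\Big\lfloor\frac{c_1L_0\Delta}{\varepsilon'^2}\Big\rfloor.$$
If $k\ge2$, then $\varepsilon'=\varepsilon$ and $k\le\kappa^2\sigma_1^2\le\sigma_1^2/14$. So the hypotheses of Lemma 15 hold in all cases.

If $n\ge1$, then (13) applies with
$$kn\ge\frac{c_1\kappa^2\sigma_1^4L_0\Delta}{4\gamma^2}\ge c\,\omega^3Q.$$
The dimension is $O(kn^2)=O(\sigma_1^2L_0^2\Delta^2/\varepsilon^4)$.

If $n=0$, the hypothesis $L_0\Delta\ge C\varepsilon^2$ forces $\varepsilon'=\gamma/(\kappa\sigma_1^2)$. Then $c_1\kappa^2Q<1$, and the claimed bound is trivial for small $c$. ∎

### C.3 Proof of Theorem 5

**Part (a).** Take $\varepsilon'=\varepsilon$ and $k=\max\{1,\lfloor\sigma_1^2/14\rfloor\}\ge\sigma_1^2/28$. Give the algorithm feedback at a positive threshold small enough for Lemma 15. If $L_0\Delta/\varepsilon^2\ge N/2$, then (12) and (13) prove the claim with $n=\lfloor c_1L_0\Delta/\varepsilon^2\rfloor$.

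Otherwise $L_1\Delta/\varepsilon\ge N/2$. In this case we lengthen the final valley and flatten its bottom. Take $\ell=11n^2$ and $\tilde f_s=\varphi\circ f_s$, where
$$\varphi(u)=\begin{cases}u&u\ge-7n,\\-8n+n\,e^{(u+7n)/n}&u\le-7n.\end{cases}$$
Then $\tilde f_s(0)=0$, $\tilde f_s\ge-8n$, and $\nabla\tilde f_s=\nabla f_s$ outside $E_s$.

Where $f_s\le-7n$, Proposition 9(5) gives $\|\nabla f_s\|\le Cn$. Since $\varphi''=\varphi'/n$ below $-7n$, we obtain, almost everywhere,
$$\|\nabla^2\tilde f_s\|\le C\varphi'(f_s)+C\|\nabla\tilde f_s\|.$$
If $f_s\ge5-\ell$, Proposition 9(3) gives $\varphi'(f_s)\le\|\nabla\tilde f_s\|/c_0$. Otherwise, $\varphi'(f_s)\le e^{12-11n}\le e^{2-n}$. Hence, for an absolute constant $C_2$,
$$\|\nabla^2\tilde f_s\|\le C_2\big(e^{-n}+\|\nabla\tilde f_s\|\big).$$

Now set
$$F_s(w)=\frac{2\varepsilon}{c_0b}\tilde f_s(bw),\qquad b=\frac{c_0L_1}{4C_2},\qquad n=\Big\lfloor\frac{c_0^2L_1\Delta}{64C_2\varepsilon}\Big\rfloor\ge cN.$$
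Assumption 1 holds by the choice of $n$. By the hypothesis on $L_0$, almost everywhere
$$\|\nabla^2F_s\|\le\tfrac12\big(L_1\varepsilon e^{-n}+L_1\|\nabla F_s\|\big)\le\tfrac12\big(L_0+L_1\|\nabla F_s\|\big).$$
The right side is continuous, so it bounds the local Lipschitz constant of $\nabla F_s$ at every point. Grönwall's inequality along a segment of length at most $1/L_1$ then gives Assumption 2.

Outside $E_s/b$, the gradient of $F_s$ is $(2\varepsilon/c_0)\nabla f_s(bw)$. So the dictionaries of Proposition 9, Lemma 15 and (13) apply as before, and $kn\ge c\sigma_1^2N$.

**Part (b).** We may assume $\gamma=\sigma_0$. Use (12) with $\varepsilon'=\varepsilon$ and
$$k=\lfloor c_2\sigma_0^2/\varepsilon^2\rfloor,\qquad n=\lfloor c_2\min\{L_0\Delta,\sigma_0^2\}/\varepsilon^2\rfloor,$$
where $c_2\le c_1$ is a small absolute constant.

At points where all instances have the same gradient, return that gradient exactly. At other points outside $E_s/b$, apply Lemma 8 with $\lambda=4$ and the dictionary of Proposition 9(5). The standard deviation is at most
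$$C\varepsilon\sqrt{k+n}+\sigma_0/2\le\sigma_0$$
for small $c_2$. Now apply (13). ∎

## D Proofs of the upper bounds

Write $G=\|\nabla F(w)\|$. Whenever $G>\varepsilon$, Assumption 3 gives $\mathbb E\|g\|^2\le\rho G^2$. Integrating Assumption 2 gives, for $\|u\|\le1/L_1$,
$$F(w-u)\le F(w)-\langle\nabla F(w),u\rangle+\tfrac12(L_0+L_1G)\|u\|^2.\tag{14}$$

### D.1 Proof of Theorem 4

Let $\Gamma=\sqrt\rho\,\bar\varepsilon=\max\{\gamma,\sqrt\rho\,\varepsilon\}$. Consider a point with $G>\varepsilon$, and put $\mu=\min\{G,\bar\varepsilon\}$.

**Reconstructing one sample.** If $\gamma=\Gamma$ and $\|g\|<\gamma$, the feedback reveals $g$, and we set $\hat g=g$. In all other cases, the helper rounds $\|g\|/\Gamma$ without bias to an adjacent integer $q$. It sends $q$ in unary, using $q+1$ bits, and we set $\hat g=\Gamma q\,g/\|g\|$. Thus $\mathbb E\hat g=\nabla F(w)$.

Rounding adds variance at most $\Gamma^2/4$ times the probability that it is used. This is at most $\rho G^2/4$: when $\gamma<\Gamma$ we have $\Gamma^2=\rho\varepsilon^2$, and when $\gamma=\Gamma$ we use Markov's inequality. Hence
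$$\mathbb E\|\hat g-\nabla F(w)\|^2\le2\rho G^2.$$

The expected number of bits is at most $2G\mu/\bar\varepsilon^2$. Indeed, if $\gamma<\Gamma$, then $\bar\varepsilon=\varepsilon$ and the number is at most $1+G/\varepsilon\le 2G/\varepsilon$. If $\gamma=\Gamma$, it is at most
$$2\,\mathbb E\Big[\frac{\|g\|}\Gamma\mathbf 1\{\|g\|\ge\Gamma\}\Big]\le2\min\Big\{\frac G{\bar\varepsilon},\frac{G^2}{\bar\varepsilon^2}\Big\}.$$

**One round.** Average $\lceil32\rho\rceil\le33\rho$ reconstructed samples to obtain $\bar g$. Then $\mathbb E\|\bar g-\nabla F(w)\|^2\le G^2/16$. Set
$$u=\mathrm{clip}_{\bar\varepsilon}(\bar g),\qquad w^+=w-\frac u{5\bar L}.$$
We claim that
$$\Big\|u-\frac\mu G\nabla F(w)\Big\|\le\frac{2\mu}G\|\bar g-\nabla F(w)\|.$$
For $G\le\bar\varepsilon$, this holds because clipping is nonexpansive. For $G>\bar\varepsilon$, use the triangle inequality and
$$\Big\|u-\frac{\bar\varepsilon}G\bar g\Big\|=\Big|\min\{\|\bar g\|,\bar\varepsilon\}-\frac{\bar\varepsilon}G\|\bar g\|\Big|\le\frac{\bar\varepsilon}G\big|G-\|\bar g\|\big|.$$

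It follows that $\mathbb E\langle\nabla F(w),u\rangle\ge G\mu/2$ and $\mathbb E\|u\|^2\le9\mu^2/4$. The step has length at most $1/L_1$, and $(L_0+L_1G)\mu\le\bar LG$. So (14) yields
$$\mathbb EF(w^+)\le F(w)-\frac{G\mu}{5\bar L}\Big(\frac12-\frac9{40}\Big)\le F(w)-\frac{G\mu}{20\bar L}.$$

**The total cost.** Start at the origin, and let $J$ be the number of rounds completed before the first $\varepsilon$-stationary iterate. Sum the last inequality up to a finite truncation of $J$ and apply monotone convergence. This gives
$$\mathbb E\sum_{j\le J}G_j\mu_j\le20\bar L\Delta.$$
Since $G_j\mu_j\ge\varepsilon^2$, we have $\mathbb EJ\le20\bar L\Delta/\varepsilon^2$. The expected number of bits read in these rounds is at most $1320\rho\bar L\Delta/\bar\varepsilon^2$.

By Markov's inequality, with probability at least $1/2$ neither quantity exceeds four times its bound. One further query visits the stationary point. Stopping the procedure when it would exceed $T_0$ queries or $B_0$ bits proves the first claim.

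Now replace the helper's bits by uniformly random ones. By the first inequality in (2), a run succeeds with probability at least $2^{-B_0-1}$. Among $2^{B_0+1}$ independent runs, at least one succeeds with probability at least $1-1/e$. ∎

### D.2 Proof of Proposition 6

At a point with $G>\varepsilon$, let $X=\langle g/\|g\|,\nabla F(w)/G\rangle\in[-1,1]$. By Cauchy–Schwarz,
$$G=\mathbb E[\|g\|X]\le G\sqrt{\rho\,\mathbb EX_+^2}.$$
Since $X\ge2X_+^2-1$, we get $\mathbb EX\ge\chi:=2/\rho-1\in(0,1]$.

Take normalized steps of length $\chi\varepsilon/(L_0+L_1\varepsilon)$. By (14), each step from such a point decreases $F$ in expectation by at least
$$\frac{\chi^2\varepsilon^2}{2(L_0+L_1\varepsilon)}.$$
The expected number of steps before the first $\varepsilon$-stationary iterate is therefore at most $2N/\chi^2$. Markov's inequality completes the proof. ∎
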